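\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\mc}{\mathcal}
\newcommand{\Welf}{\operatorname{Welf}}

\begin{document}
\title{Price of Anarchy in Resource-Splitting Games with Unequal Fleets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the worst-case inefficiency of resource-splitting games whose players share one convex set of plans and differ only in fleet size. For lossy markets with concave revenues and convex costs, including lossy Tullock contests, we find the exact price of anarchy of profitable equilibria as a function of the largest fleet share and a turnover-to-profit ratio. For cost minimization under demand-dependent prices, i.e., atomic splittable congestion games with a common strategy set, we give an exact formula for every class of smooth, non-decreasing, semiconvex prices that is closed under rescaling and adding constants. The formula is tight already in acyclic networks with one origin and one destination. For these classes, this answers a question of Roughgarden and Schoppmann. For polynomial prices with non-negative coefficients and degree at most $d$, the price of anarchy equals the nonatomic one when $d\le5$, but it grows exponentially in $d$. It thus separates both from the order $d/\log d$ of equal fleets and from the order $d^{\Theta(d)}$ of player-specific strategy sets. In both settings, the worst case is approached with at most one large company and many small ones.
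\end{abstract}

\section{Introduction}
Competing mobility operators often have access to the same regions, vehicles and chargers, while the sizes of their fleets differ widely. Maljkovic, Nilsson and Geroliminis~\cite{MNG} model their competition as a resource-splitting game. Each stage is a lossy contest, in which part of the prize is forfeited when supply is scarce, and participation is paid for at fixed or demand-dependent prices. They give conditions for a unique Nash equilibrium and methods to compute it. Efficiency is examined numerically: in their case study the price of anarchy (PoA) rises with the charging cost, and they suggest that fleet size may also affect it. This leads us to ask how inefficient an equilibrium can be when the players differ \emph{only} in size.

On the cost side, these games are atomic splittable congestion games, for which two extreme cases are understood. Consider polynomial prices of degree at most $d$. If the players have the same strategies and the same size, the worst-case PoA is that of nonatomic traffic~\cite{CCS}, namely $4/3$ for $d=1$ and $\Theta(d/\log d)$ in general~\cite{RT,R03}. If their strategy sets may differ, Roughgarden and Schoppmann~\cite{RS}, improving on~\cite{CCS,Harks}, showed that it is $3/2$ for $d=1$ and $((1+\sqrt{d+1})/2)^{d+1}$ for $d\ge2$. For common strategies and unequal sizes, the nonatomic bound is known to hold on parallel links~\cite{HTW} and in series-parallel networks~\cite{BFH}, and~\cite{CCS} gives bounds in terms of the Herfindahl index. The general case was posed as an open problem in~\cite{RS} and, to our knowledge, has remained open.

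On the revenue side, the argument for valid utility games~\cite{Vetta} bounds the PoA by two when participation is free, but does not see fleet sizes. The bounds of~\cite{JT,FLZ} for proportional allocation concern a different inefficiency, caused by player-specific valuations.

Our main finding is that a single market structure is extremal on both sides: one large company facing many small ones. Equilibria of this mixed kind go back to Harker~\cite{Harker}. Under the concavity conditions of Assumption~\ref{as:1}, our contributions are the following:
\begin{itemize}
\item For equilibria with positive total profit, we determine the worst-case PoA in terms of the largest fleet share $\sigma$ and a turnover ratio. Without costs, it equals $1+2q^2/(1+q)$ for $\sigma\le3/4$ and $2/(2-q)$ for $\sigma\ge3/4$, where $q=\sqrt{1-\sigma}$.
\item For cost minimization, we determine the worst-case PoA over all fleet sizes, for every price class closed under rescaling and adding constants. We show that routing games with a single origin and destination approach it.
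\item For polynomial prices with non-negative coefficients, we show that unequal sizes leave the worst case unchanged up to degree five, and that the PoA is $e^{(r_*+o(1))d}$ as $d\to\infty$, for an explicitly characterized $r_*\in[0.05,0.25]$.
\end{itemize}
We use the variational-inequality approach of~\cite{CCS,Harks,RS} and the duality between PoA certificates and worst-case instances, as in~\cite{NR}. The key new step is to group the players according to what they pay \emph{at the equilibrium}, and to merge one group into a single player.

The paper is organized as follows. Section~\ref{sec:2} introduces the model. Section~\ref{sec:3} treats lossy markets, and Section~\ref{sec:4} treats demand-dependent prices. Section~\ref{sec:5} specializes to polynomial prices, Section~\ref{sec:6} gives numerical examples, and Section~\ref{sec:7} concludes.

\textit{Notation:} We write $\R_+$ for the non-negative reals, $\mathbf 1$ for the all-ones vector and $t_+=\max\{t,0\}$. Expectations $\E$ refer to finitely supported distributions.

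\section{Resource Allocation with a Common Technology}\label{sec:2}
Consider players $\mc I=\{1,\dots,N\}$ with fleet shares $w_1\ge\dots\ge w_N>0$ summing to one, and let $\sigma=w_1$. There is a finite set $\mc E$ of resources and a non-empty compact convex set $\mc X\subset\R_+^{\mc E}$ of \emph{plans}. Player $i$ selects $f_i\in\mc X$ and places $w_if_{i,e}$ on resource $e$. The resulting \emph{load} is $x=\sum_iw_if_i\in\mc X$, and the profits and the welfare are
\[
\mathbf u_i=\sum_{e}w_if_{i,e}\,p_e(x_e),\qquad \Welf(x)=\sum_ex_ep_e(x_e).
\]
Every point of $\mc X$ is an attainable load.

\begin{assumption}\label{as:1}
Each unit return $p_e:\R_+\to\R$ is continuously differentiable and non-increasing, and $tp_e(t)$ is concave. Each resource is either a \emph{market}, for which $tp_e(t)$ is non-decreasing, or a \emph{priced resource}, for which $p_e=-\ell_e$ with $\ell_e\ge0$.
\end{assumption}

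A stage with potential profit $W_e$ and convex decreasing loss $\Psi_e$, where $\Psi_e(0)=W_e$, corresponds to a market with $tp_e(t)=W_e-\Psi_e(t)$. In particular, the \emph{lossy Tullock contest} of~\cite{MNG} is the market
\[
p_e(t)=\frac{W_e}{t+\varepsilon_e},\qquad\varepsilon_e>0 .
\]
Linear participation costs are constant prices, and the dynamic charging prices of~\cite{MNG} are affine ones. The model therefore covers the Blotto game of~\cite{MNG} with non-negative costs. It also covers their open-loop charging game when the companies share the battery dynamics and the initial battery mix. If $\mc X$ is the set of origin--destination flows of a fixed value in an acyclic network, we speak of a \emph{single-commodity routing game}.

\begin{lemma}[Equilibrium test]\label{lem:vi}
The plans $(f_i)$ form a Nash equilibrium (NE) if and only if, for all $i\in\mc I$ and $z\in\mc X$,
\begin{equation}\label{eq:vi}
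\sum_e\bigl(p_e(x_e)+w_if_{i,e}p_e'(x_e)\bigr)(z_e-f_{i,e})\le0 .
\end{equation}
\end{lemma}
\begin{proof}
This is the first-order condition, so it suffices to show that $\mathbf u_i$ is concave in $f_i$. If the opponents place $v$ on $e$ and the total load is $t>v$, the marginal return of player $i$ is
\[
\tfrac vt\,p_e(t)+\bigl(1-\tfrac vt\bigr)(tp_e(t))'.
\]
Both $p_e$ and $(tp_e)'$ are non-increasing, the latter is the smaller one, and its weight does not decrease with $t$. Hence the marginal return is non-increasing.
\end{proof}

An NE thus exists by~\cite{Rosen}. Our bounds hold for every NE. Given one, let $p=(p_e(x_e))_e$ and $D_e=-p_e'(x_e)\ge0$. We write $\langle a,b\rangle_D=\sum_eD_ea_eb_e$, with seminorm $\|\cdot\|_D$. The average and the marginal profit of player $i$ per unit of fleet are
\[
r_i=p^Tf_i,\qquad v_i=r_i-w_i\|f_i\|_D^2 ,
\]
and~\eqref{eq:vi} becomes
\begin{equation}\label{eq:vi2}
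p^Tz-w_i\langle f_i,z\rangle_D\le v_i\qquad\text{for all }z\in\mc X .
\end{equation}
Since any player can copy the plan of any other, larger companies never earn more per vehicle. Related comparisons for parallel links appear in~\cite{Wan}.

\begin{lemma}[Size ordering]\label{lem:order}
At an NE, $w_i\ge w_j$ implies $r_i\le r_j$. In particular, $r_1\le\Welf(x)$.
\end{lemma}
\begin{proof}
Taking $z=f_j$ in~\eqref{eq:vi2} gives
\begin{equation}\label{eq:copy}
r_j-r_i\le w_i\langle f_i,f_j-f_i\rangle_D .
\end{equation}
Divide by $w_i$ and add the same inequality with $i$ and $j$ exchanged. This yields
\[
(r_j-r_i)(1/w_j-1/w_i)\ge\|f_i-f_j\|_D^2,
\]
which settles the case $w_i>w_j$. If $w_i=w_j$, then $\|f_i-f_j\|_D=0$, and the two versions of~\eqref{eq:copy} give $r_i=r_j$. Finally, $\Welf(x)=\sum_iw_ir_i$.
\end{proof}

\section{Price of Anarchy in Lossy Markets}\label{sec:3}
For an NE with $\Welf(x)>0$, the PoA is $\max_{z\in\mc X}\Welf(z)/\Welf(x)$, as in~\cite{MNG}. We measure the weight of the participation costs by the following quantity.

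\begin{definition}[Turnover ratio]
Let $\gamma_e=p_e(x_e)$ for markets and $\gamma_e=x_e\ell_e'(x_e)$ for priced resources. The \emph{turnover ratio} of the NE is $\Gamma=\gamma^Tx/\Welf(x)$.
\end{definition}

Since $\gamma\ge p$, we have $\Gamma\ge1$. With linear participation costs, $\Gamma$ is total revenue divided by total profit, and without costs it equals one.

\begin{theorem}\label{th:1}
Let $\sigma\in(0,1)$ and $\Gamma\ge1$. Over all games satisfying Assumption~\ref{as:1} with largest share $\sigma$, and all their NE with positive welfare and turnover ratio $\Gamma$, the supremum of the PoA is
\[
\varrho(\sigma,\Gamma)=1+\max_{\kappa,s,\tau}\ \kappa(1-\tau),
\]
where the maximum is subject to
\begin{equation}\label{eq:prog}
\begin{gathered}
0\le\kappa\le\Gamma,\qquad s^2/\sigma\le\tau\le s,\\
\kappa\,(1-s+s^2-\sigma\tau)\le\Gamma-\sigma .
\end{gathered}
\end{equation}
The supremum is unchanged if all markets are lossy Tullock contests, all participation costs are linear, and all players but the first have the same size.
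\end{theorem}
\begin{proof}
\emph{Upper bound.} Scale the returns so that $\Welf(x)=1$, and put $\kappa=\|x\|_D^2$. For $z\in\mc X$ and $i\in\mc I$, concavity of the welfare, the inequality $w_if_i\le x$ and~\eqref{eq:vi2} give
\begin{equation}\label{eq:opt}
\Welf(z)\le\kappa+p^Tz-\langle x,z\rangle_D\le\kappa+v_i .
\end{equation}
By Lemma~\ref{lem:order}, $v_1\le r_1\le1$, so the PoA is one if $\kappa=0$. Otherwise, define $s$ and $\tau$ by
\[
\kappa s=\sigma\langle f_1,x\rangle_D,\qquad v_1=1-\kappa\tau .
\]
The PoA is then at most $1+\kappa(1-\tau)$, and it remains to verify~\eqref{eq:prog}. The Cauchy--Schwarz inequality gives $\sigma^2\|f_1\|_D^2\ge\kappa s^2$, so
\begin{equation}\label{eq:r1}
r_1\ge1-\kappa\tau+\kappa s^2/\sigma .
\end{equation}
With $r_1\le1$, this yields $\tau\ge s^2/\sigma$. Taking $i=1$ and $z=x$ in~\eqref{eq:vi2} yields $\tau\le s$. Next, $x_eD_e\le\gamma_e$ for every $e$, because market revenues are non-decreasing. Hence $\kappa\le\Gamma$, and
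\begin{align*}
\kappa(1-s)&=\sum_ex_eD_e(x_e-\sigma f_{1,e})\\
&\le\gamma^T(x-\sigma f_1)\le\Gamma-\sigma r_1 .
\end{align*}
Substituting~\eqref{eq:r1} gives the last constraint.

\emph{Lower bound.} Since $\Gamma>\sigma$, every feasible point is a limit of feasible points with $\kappa>0$ and $s^2/\sigma<\tau<s$. Fix such a point, note that $0<s<\sigma$, and put
\[
r=1-\kappa\tau+\kappa s^2/\sigma<1 .
\]
The last constraint in~\eqref{eq:prog} says that $\sigma r-\kappa s\le\Gamma-\kappa$. Moreover, $s+\sigma\tau-s^2\le s+\sigma s-s^2\le\sigma$, which gives $\sigma r-\kappa s\ge\sigma(1-\kappa)\ge1-\Gamma$. We can therefore choose $L_0,L_1,C_0,C_1\ge0$ with
\begin{gather*}
L_0+L_1=\Gamma-\kappa,\qquad C_0+C_1=\Gamma-1,\\
\kappa s+L_1-C_1=\sigma r .
\end{gather*}

Take a main market with return $\kappa(1+\varepsilon)/(t+\varepsilon)$, fix $\delta>0$, and let $\mc X$ be the convex hull of three plans:
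\begin{itemize}
\item $f^1$ puts $s/\sigma$ on the main market, and has side revenue $L_1/\sigma$ and side cost $C_1/\sigma$;
\item $f^0$ puts $(1-s)/(1-\sigma)$ on it, and has side revenue $L_0/(1-\sigma)$ and side cost $C_0/(1-\sigma)$;
\item $z$ puts $\sqrt\varepsilon$ on it, and has net side return $1-\kappa\tau-\delta$.
\end{itemize}
Each side term is realized by one unit of a resource that only this plan uses. A side cost is a constant price. A side revenue $L$ is a lossy Tullock contest with return $L(\bar t+1/\varepsilon)/(t+1/\varepsilon)$, where $\bar t$ is its load in the following profile. Player 1 has share $\sigma$ and plays $f^1$, while $n$ equal players of total share $1-\sigma$ play $f^0$. This profile has welfare one and turnover ratio $\Gamma$.

Let $\varepsilon\to0$ and $n\to\infty$. For player 1, the left side of~\eqref{eq:vi2} tends to $1-\kappa\tau$ at $f^1$ and to $1-\kappa\tau-\delta$ at $z$. At $x=\sigma f^1+(1-\sigma)f^0$ it tends to $1-\kappa s<1-\kappa\tau$, so its limit at $f^0$ is smaller still. For a small player, the limits at $f^1$ and $z$ are below one. The limit at $x$ is one, so the limit at $f^0$ exceeds one. All comparisons are strict, so the profile is an NE for small $\varepsilon$ and large $n$. Finally, $\Welf(z)\to\kappa+1-\kappa\tau-\delta$, and $\delta$ is arbitrary.
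\end{proof}

The program has a closed-form solution when costs are absent, with a change of regime at $\sigma=3/4$.

\begin{corollary}\label{cor:1}
Let $q=\sqrt{1-\sigma}$, and put $\lambda=2/(1+q)$ if $\sigma\le3/4$ and $\lambda=1/(q(2-q))$ otherwise. Then
\[
\varrho(\sigma,\Gamma)\le1+\lambda(\Gamma-\sigma).
\]
Equality holds if $\Gamma=1$, and also if $\sigma\le3/4$ and $\Gamma\le1+q$. In particular, the worst-case PoA without participation costs is
\[
\varrho(\sigma,1)=\begin{cases}1+\dfrac{2q^2}{1+q},&\sigma\le3/4,\\[2mm] \dfrac2{2-q},&\sigma\ge3/4.\end{cases}
\]
\end{corollary}
\begin{proof}
Let $Z=1-s+s^2-\sigma\tau$. The expression $\lambda Z-(1-\tau)$ is affine in $\tau$ with slope $1-\lambda\sigma$. If $\sigma\le3/4$, this slope is non-negative, and the value at $\tau=s^2/\sigma$ is $(s-1+q)^2/\sigma$. Otherwise the slope is negative, and the value at $\tau=s$ is $\lambda(s-1+q)^2$. Hence
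\[
\kappa(1-\tau)\le\lambda\kappa Z\le\lambda(\Gamma-\sigma).
\]
Equality holds at $s=1-q$, with the indicated $\tau$ and $\kappa=(\Gamma-\sigma)/Z$. There, $Z=q$ in the first case and $Z=q^2(2-q)$ in the second, so $\kappa\le\Gamma$ under the stated conditions. For $\Gamma=1$ and small $\delta$, the construction in Theorem~\ref{th:1} needs no costs.
\end{proof}

\begin{remark}\label{rem:1}
For $\sigma>3/4$, the value $2/(2-q)$ is approached for \emph{every} vector of shares, by a Blotto game with two battlefields. Let the first have $W=1$ and $\varepsilon\to0$, and let the second have a nearly constant return. Player 1 puts $q-q^2$ on the first battlefield, and all others put their entire fleets there. Scale the second return so that player 1 is indifferent; it then tends to one. The other players strictly prefer the first battlefield in the limit, since $w_j\le q^2<q-q^2$. The welfare tends to $2-q$ and the optimum to $2$.
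\end{remark}

\section{Price of Anarchy under Demand-Dependent Prices}\label{sec:4}
We now isolate the competition for priced resources, such as chargers or roads. Thus $p_e=-\ell_e$ for all $e$, the social cost is $C(x)=\sum_ex_e\ell_e(x_e)$, and the PoA of an NE with $C(x)>0$ is $C(x)/\min_{z\in\mc X}C(z)$.

\begin{definition}[Price class]\label{def:class}
A \emph{price class} is a non-empty set $\mc L$ of continuously differentiable, non-decreasing functions $\ell:\R_+\to\R_+$ that are semiconvex, i.e., $t\ell(t)$ is convex. We require that $t\mapsto a+b\,\ell(ct)$ belongs to $\mc L$ for all $\ell\in\mc L$, $a,b\ge0$ and $c>0$.
\end{definition}

A \emph{type} is a triple $(\ell,s,y)$ with $\ell\in\mc L$, $\ell(1)=1$ and $s,y\in[0,1]$. It describes a resource with equilibrium load one, of which a large player supplies $s$, and with load $y$ under an alternative plan. If the large player has fleet share $\alpha\in(0,1)$, we put
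\[
P=\frac{1-s}{1-\alpha}-y,\qquad Q=\bigl(1+s\ell'(1)\bigr)\Bigl(\frac s\alpha-y\Bigr).
\]
These are the marginal savings that an infinitesimal player and the large player make on this resource by moving toward the alternative plan. Define
\begin{equation}\label{eq:zeta}
\zeta(\mc L)=\inf_{0<\alpha<1}\ \max_{\substack{a,b\ge0\\a+b\le1}}\ \inf_{(\ell,s,y)}\bigl\{y\ell(y)+aP+bQ\bigr\}.
\end{equation}
The inner infimum may be taken over distributions of types. The minimax theorem~\cite{Sion}, applied to this bi-affine function with $(a,b)$ in a compact triangle, shows that $\zeta(\mc L)$ is also the infimum of
\begin{equation}\label{eq:J}
J=\E[y\ell(y)]+\max\{0,\E P,\E Q\}
\end{equation}
over all $\alpha\in(0,1)$ and all distributions of types.

\begin{theorem}\label{th:2}
Let $\mc L$ be a price class. Over all games with a common technology, arbitrary fleet shares and prices in $\mc L$, the supremum of the PoA is $1/\zeta(\mc L)$, where $1/0=\infty$. The supremum is unchanged over single-commodity routing games on acyclic networks in which all players but one have the same size.
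\end{theorem}

The next two subsections prove the upper and the lower bound.

\subsection{Reduction to one large player}
In this subsection, $\ell_e$ and $\ell_e'$ without an argument are evaluated at the equilibrium load $x_e$.

\begin{lemma}[Merging]\label{lem:merge}
For every NE and every $z\in\mc X$, there is a set $\mc J\subseteq\mc I$ such that $\alpha=\sum_{i\in\mc J}w_i$ and $g=\sum_{i\in\mc J}w_if_i$ satisfy
\begin{align}
\sum_e\ell_e\,\bigl(x_e-g_e-(1-\alpha)z_e\bigr)&\le0,\label{eq:m0}\\
\sum_e(\ell_e+g_e\ell_e')(g_e-\alpha z_e)&\le0.\label{eq:m1}
\end{align}
\end{lemma}
\begin{proof}
Put
\[
A_i=\sum_e\ell_e\,(f_{i,e}-z_e),\qquad B_i=\sum_e\ell_e'\,f_{i,e}(f_{i,e}-z_e).
\]
Then~\eqref{eq:vi} reads $A_i+w_iB_i\le0$. Let $\mc J=\{i:A_i>0\}$. Summing $w_iA_i\le0$ over $i\notin\mc J$ gives~\eqref{eq:m0}.

For $i\in\mc J$ we have $B_i<0$ and $\alpha\ge w_i$, so $A_i+\alpha B_i\le0$. Multiply by $w_i$ and sum over $\mc J$. Since $\alpha\sum_{i\in\mc J}w_if_{i,e}^2\ge g_e^2$ by the Cauchy--Schwarz inequality, we obtain~\eqref{eq:m1}.
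\end{proof}

As far as a move toward $z$ is concerned, the players in $\mc J$ thus behave like one company, and the others like price takers.

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:2}]
Scale the prices so that $C(x)=1$, fix $z\in\mc X$, and take $\alpha$ and $g$ from Lemma~\ref{lem:merge}. Put
\[
\hat z_e=\min\{z_e,x_e\},\qquad c=\sum_e(\ell_e+x_e\ell_e')(z_e-x_e)_+ .
\]
Semiconvexity gives $C(z)\ge C(\hat z)+c$. Since $0\le g\le x$, inequalities~\eqref{eq:m0} and~\eqref{eq:m1} remain true with $\hat z$ in place of $z$ if their right sides are replaced by $(1-\alpha)c$ and $\alpha c$.

A resource with $x_e\ell_e=0$ contributes nothing to the new left sides or to $C(\hat z)$. Indeed, either $x_e=g_e=\hat z_e=0$, or its price vanishes on $[0,x_e]$ and so $\ell_e'=0$. Draw one of the other resources with probability $x_e\ell_e$, and assign to it the type
\[
\ell(t)=\frac{\ell_e(x_et)}{\ell_e(x_e)},\qquad s=\frac{g_e}{x_e},\qquad y=\frac{\hat z_e}{x_e}.
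\]
Then $\E[y\ell(y)]=C(\hat z)$, and
\begin{align*}
\E\bigl[1-s-(1-\alpha)y\bigr]&\le(1-\alpha)c,\\
\E\bigl[(1+s\ell'(1))(s-\alpha y)\bigr]&\le\alpha c .
\end{align*}
If $0<\alpha<1$, this says $\E P\le c$ and $\E Q\le c$. Hence $\zeta(\mc L)\le J\le C(z)$.

If $\alpha=0$, then $s=0$. Evaluate $J$ at a parameter $\alpha'\downarrow0$. We have $Q\le0$ and $\lim\E P\le c$, so again $\zeta(\mc L)\le C(z)$. If $\alpha=1$, then $s=1$, and we let $\alpha'\uparrow1$, for which $P\le0$ and $\lim\E Q\le c$.
\end{proof}

\subsection{Worst-case networks}
The upper bound used only deviations toward $z$. A matching example must also prevent the players from copying each other. In a network, it must further prevent them from combining pieces of different routes.

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:2}]
Fix $\alpha\in(0,1)$ and types $(\ell_e,s_e,y_e)$, $e\in\mc E$, with probabilities $\pi_e>0$. Put $k_e=\ell_e'(1)$ and $c=\max\{0,\E P,\E Q\}$. We construct routing games in which the ratio of optimal to equilibrium cost exceeds $J$ by arbitrarily little.

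Suppose first that $c\ge\E[1-y]$. Then some type has $y_e\ell_e(y_e)+1-y_e\le J$. Take two parallel arcs with prices $\ell_e(t)$ and $1+k_e/n$, and $n$ equal players with total flow one. Using only the first arc is an NE of cost one. Moving $1-y_e$ to the second arc gives a cost of at most $J+k_e/n$, as required.

Now suppose that $c<\E[1-y]$. After an arbitrarily small perturbation and an arbitrarily small increase of $c$, we may assume that $\alpha,s_e,y_e$ are rational, that all $s_e>0$, and that
\begin{equation}\label{eq:strict}
\max\{\E P,\E Q\}<c<\E[1-y].
\end{equation}
The number $J'=\E[y\ell(y)]+c$ is arbitrarily close to $J$.

\emph{Step 1: Three plans.} Choose a positive integer $M$ such that
\[
f^1=\frac{Ms}\alpha,\qquad f^0=\frac{M(\mathbf 1-s)}{1-\alpha},\qquad f^2=My
\]
are integer vectors, and put $\tilde\ell_e(t)=\pi_e\ell_e(t/M)/M$. Suppose that a resource with this price carries $Ms_e$ from a large player and a total of $M(1-s_e)$ from $n$ equal small players. Its cost is then $\pi_e$, and the marginal prices of the two kinds of players are
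\[
\omega^1_e=\frac{\pi_e}M(1+k_es_e),\qquad\omega^0_e=\frac{\pi_e}M\Bigl(1+k_e\frac{1-s_e}n\Bigr).
\]
For large $n$ and both $j\in\{0,1\}$, we have
\begin{equation}\label{eq:chain}
\omega^j\!\cdot f^j<\omega^j\!\cdot f^2+c<\omega^j\!\cdot M\mathbf 1<\omega^j\!\cdot f^{1-j}.
\end{equation}
The first inequality follows from the left side of~\eqref{eq:strict}. The second follows from its right side, because $M\omega_e^j\ge\pi_e$ and $y_e\le1$. The third follows from the first two, because $M\mathbf 1=\alpha f^1+(1-\alpha)f^0$.

Fix such an $n$, large enough that $\chi(t)=t-(1-t)/n$ is positive at $\alpha$ and at every $s_e$. By~\eqref{eq:chain}, $\omega^0\ne\omega^1$, so some type $e_*$ has $k_{e_*}>0$.

\emph{Step 2: The network.} Let $L$ be the largest entry of $f^0,f^1,f^2$. For integers $B,H\ge1$, let $V_2\subset V_0\subset V_1$ be the cubes in $\Z^{\mc E}$ centered at zero with radii $B$, $B+L$ and $B+2L$. For each $j\in\{0,1,2\}$, fix a lattice path from $0$ to $f^j$ whose steps each increase one coordinate by one.

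For every $v\in V_j$, define a \emph{$j$-route} through nodes in $\Z^{\mc E}\times\{0,\dots,H\}$ as follows. It takes an \emph{entry arc} from the origin to $(v,0)$. For each $h<H$, it follows the translated lattice path from $(v,h)$ to $(v+f^j,h)$ along \emph{grid arcs}, and then a \emph{jump arc} to $(v,h+1)$. It ends with an \emph{exit arc} from $(v,H)$ to the destination.

The network is the union of these routes. Grid, entry and exit arcs with the same endpoints are identified, while jump arcs are kept separate. The network is acyclic, since grid and jump arcs increase $(h,\mathbf 1^Tv)$ lexicographically.

The large player sends $\alpha$ along every $1$-route. Each of the $n$ small players sends $(1-\alpha)/n$ along every $0$-route. This also fixes their sizes. A grid arc in direction $e$ lies on exactly $f_e^j$ of all the translates of the $j$th lattice path. By the choice of radii, the following holds:
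\begin{itemize}
\item every grid arc on a $0$-route carries the full amount $Ms_e$ of the large player;
\item every grid arc on a $2$-route, or with tail in $V_2$, carries both full amounts $Ms_e$ and $M(1-s_e)$.
\end{itemize}
Thus each grid arc of the network has a load $\bar x>0$, of which the large player supplies a fraction $\bar s\ge s_e$.

\emph{Step 3: The prices.} Give such a grid arc the price $a+b\,\tilde\ell_e(Mt/\bar x)$, where
\[
b=\frac{\chi(s_e)}{\chi(\bar s)}\in(0,1],\quad a=\omega_e^0-\frac{b\pi_e}M\Bigl(1+k_e\frac{1-\bar s}n\Bigr)\ge0 .
\]
Its marginal prices are then exactly $\omega_e^0$ and $\omega_e^1$. On arcs that carry both full amounts, this price is $\tilde\ell_e$ itself. Jump arcs have the constant price $c$ on $2$-routes and zero otherwise.

An entry or exit arc has a load $\bar x>0$ with $\bar s\ge\alpha$. On it, the prices $a+b\,\ell_{e_*}(t/\bar x)$ with $a,b\ge0$ realize every pair $(m^0,m^1)$ of marginal prices with
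\[
0\le m^1-m^0\le\frac{k_{e_*}\chi(\alpha)}{1+k_{e_*}}\,m^0 .
\]
Choose $\xi^1-\xi^0$ large, and then $\xi^0$ large, both independently of $H$. For every $v\in V_1$, we can then give the entry arc at $v$ the marginal prices $\xi^j+\omega^j\!\cdot v$, and the exit arc the marginal prices $\xi^j-\omega^j\!\cdot v$, for $j\in\{0,1\}$. All prices belong to $\mc L$.

\emph{Step 4: Equilibrium and cost.} For $j\in\{0,1\}$, assign to the node $(v,h)$ the potential
\[
\xi^j+\omega^j\!\cdot v+h\,\omega^j\!\cdot f^j,
\]
to the origin the potential zero, and to the destination $2\xi^j+H\omega^j\!\cdot f^j$. On grid, entry and exit arcs, the $j$th marginal price equals the increase in potential. On jump arcs it is at least the increase, by~\eqref{eq:chain}, with equality on $j$-routes. Every player therefore uses only shortest paths for its own marginal prices, and Lemma~\ref{lem:vi} shows that the flow is an NE. Counting the grid arcs with tail in $V_2$, its cost is at least $H|V_2|$.

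Alternatively, spread the total flow evenly over the $2$-routes, so that each carries $\theta=(\alpha|V_1|+(1-\alpha)|V_0|)/|V_2|$. The grid arcs used have tails in $V_0$, prices $\tilde\ell_e$, and loads at most $\theta My_e$. This flow costs at most
\[
K+H|V_0|\bigl(\E[\theta y\,\ell(\theta y)]+\theta c\bigr),
\]
where $K$ is the cost of the entry and exit arcs and does not depend on $H$. Let $H\to\infty$ and then $B\to\infty$. Since $\theta\to1$ and $|V_0|/|V_2|\to1$, the limiting cost ratio is at most $J'$.
\end{proof}

\section{Polynomial Prices}\label{sec:5}
Let $\rho_d$ be the value in Theorem~\ref{th:2} for polynomials of degree at most $d\ge1$ with non-negative coefficients. The expression in~\eqref{eq:zeta} is affine in $\ell$, so it suffices to consider $\ell(t)=t^k$ with $0\le k\le d$. The nonatomic PoA~\cite{R03} is $1/(1-\mu_d)$, where
\[
\mu_d=\max_{0\le y\le1}(y-y^{d+1})=d\,(d+1)^{-1-1/d}.
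\]

\begin{theorem}\label{th:3}
For $1\le d\le5$, we have $\rho_d=1/(1-\mu_d)$. In particular, the worst-case PoA for affine prices is $4/3$.
\end{theorem}
\begin{proof}
The type $(t^d,0,y)$ with $\alpha\to0$ in~\eqref{eq:J} shows that $\zeta\le1-\mu_d$. For the converse, fix $\alpha$ and put
\[
\eta=\min\{d,2\},\qquad\beta=\frac1{1+\eta\alpha(1-\alpha)} .
\]
Take $b=\alpha\beta$ and $a=1-b$. With $f=s/\alpha$, the expression in~\eqref{eq:zeta} equals
\begin{equation}\label{eq:low}
1-y+y^{k+1}+\beta\alpha^2\bigl[\eta(1-f)+kf(f-y)\bigr].
\end{equation}
For $k=0$, the bound $f\le1/\alpha$ shows that~\eqref{eq:low} is at least $\beta\ge4/(4+\eta)$. This exceeds $1-\mu_d$, because $\mu_1=1/4$ and $\mu_d>0.38$ for $d\ge2$.

For $k\ge1$, the bracket is at least $\eta-(\eta+ky)^2/(4k)$. Since $0\le\beta\alpha^2\le1$ and $y-y^{k+1}\le\mu_d$, it suffices to show that
\[
M_k(y):=y-y^{k+1}+\frac{(\eta+ky)^2}{4k}-\eta\le\mu_d
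\]
on $[0,1]$. If $d=1$, then $M_1(y)=-\frac34(1-y)^2\le0$. If $d\ge2$, then $M_1(y)=2y-\frac34y^2-1\le\frac14$. For $k\ge2$, we use $2y\le1+y^2$ and maximize over $y$ to get
\[
M_k(y)\le\frac{k-1}2\Bigl(\frac{k+4}{2k+2}\Bigr)^{\frac{k+1}{k-1}}+\frac1k-1 .
\]
For $k=2,3,4,5$, the right side is at most $0$, $0.10$, $0.29$ and $0.50$, whereas $\mu_k$ exceeds $0.38$, $0.47$, $0.53$ and $0.58$. Finally, $\mu_k\le\mu_d$.
\end{proof}

High degrees behave very differently. For $\alpha\in(0,1)$ and $y\in[0,1)$, put $\underline s=\alpha y$ and $\overline s=1-(1-\alpha)y$, so that $\overline s-\underline s=1-y$. For $r>0$, define
\begin{align*}
G_1(\alpha,r)&=\sup_{\substack{0\le y\le e^{-r}\\0\le s\le\underline s}}\frac{s(\underline s-s)}{\overline s-s},\\
G_2(\alpha,r)&=\sup_{\substack{0<y\le e^{-r}\\\overline s\le s\le1}}\frac{s-\overline s}{s(s-\underline s)}\,\ln\frac1y .
\end{align*}
The function $\Theta(r)=\sup_\alpha G_1G_2$ is non-increasing. Let
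\[
r_*=\sup\{r>0:\Theta(r)>r\}.
\]

\begin{theorem}\label{th:4}
We have $\lim_{d\to\infty}\frac1d\ln\rho_d=r_*$, and $0.05\le r_*\le0.25$.
\end{theorem}
\begin{proof}
Clearly $G_1\le\alpha$. In $G_2$ we have $(s-\overline s)/s\le(1-\alpha)y$ and $s-\underline s\ge1-y\ge y\ln(1/y)$, so $G_2\le1-\alpha$. Hence $r_*\le1/4$. For $\alpha=0.6$ and $r=0.05$, the points $(y,s)=(0.95,0.44)$ and $(0.5,1)$ give $G_1>0.31$ and $G_2>0.19$. Hence $r_*\ge0.05$. For the type $(t^k,s,y)$, write
\[
P_0=(1-\alpha)P=\overline s-s,\quad Q_0=\alpha Q=(1+ks)(s-\underline s).
\]

\emph{Lower bound.} Let $0<r<r_*$, so that $\Theta(r)>r$. Choose $\alpha$, a point $(y,s)$ for $G_1$ and a point $(y',s')$ for $G_2$ such that
\[
s(\underline s-s)(s'-\overline s')>\frac r{\ln(1/y')}\,s'(s'-\underline s')(\overline s-s).
\]
Put $k=\lceil rd/\ln(1/y')\rceil\le d$. Mix the types $(t^d,s,y)$ and $(t^k,s',y')$ with weights proportional to $s'-\overline s'$ and $\overline s-s$. Then $\E P=0$, and the displayed inequality gives $\E Q<0$ for all large $d$. Both $y^{d+1}$ and $(y')^{k+1}$ are at most $e^{-rd}$. Thus $J\le e^{-rd}$ and $\rho_d\ge e^{rd}$.

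\emph{Upper bound.} Let $r>r_*$, so that $\Theta(r)<r$, and put $m=d+1$. There is $\delta\in(0,1)$ such that $1+m\Theta(r)\le(1-\delta)^2rm$ for all large $m$. For a given $\alpha$, set
\[
\theta=\frac{1-\delta}{1+mG_1},\qquad\nu=\frac{e^{-rm}}{2(m+1)},
\]
and take $a=(1-\alpha)\nu$ and $b=\alpha\theta\nu$. The expression in~\eqref{eq:zeta} becomes $y^{k+1}+\nu(P_0+\theta Q_0)$. Since $P_0+\theta Q_0\ge-(m+1)$, it is at least $e^{-rm}/2$ whenever $y^{k+1}>e^{-rm}$.

Otherwise $y\le e^{-r}$, and we claim that
\begin{equation}\label{eq:light}
P_0+\theta Q_0\ge\delta\theta(1-y).
\end{equation}
If $s\le\underline s$, then $P_0\ge1-y$ and $-Q_0\le(1+mG_1)P_0$, which gives~\eqref{eq:light}. If $\underline s\le s\le\overline s$, then $P_0+\theta Q_0\ge\theta(\overline s-\underline s)$. If $s>\overline s$, then $y>0$ and $(k+1)\ln(1/y)\ge rm$. Using $(k+1)s\le1+ks$, we obtain
\[
-P_0\le\frac{G_2}{rm}\,Q_0\le(1-\delta)\theta Q_0 ,
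\]
where the last step follows from $G_2(1+mG_1)\le1+m\Theta(r)$. As $Q_0\ge1-y$, this proves~\eqref{eq:light}.

Finally, $\theta\ge(1-\delta)/(m+1)$ for every $\alpha$. Therefore $\rho_d=O(d^2e^{rd})$.
\end{proof}

\section{Numerical Examples}\label{sec:6}
The case study of~\cite{MNG} has fleets of $200$, $500$ and $1000$ vehicles, so $\sigma=10/17$. For any regional prizes and loss parameters, Corollary~\ref{cor:1} bounds the PoA of a profitable equilibrium by $1+1.219\,(\Gamma-10/17)$. The bound is about $1.50$ when charging is free, and it grows linearly in the ratio of revenue to profit.

\begin{table}[t]
\centering
\caption{Worst-case PoA for polynomial prices}\label{tab:1}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|c|c|c}
$d$&Equal fleets&Unequal fleets&Player-specific\\
&\cite{CCS,R03}&(this paper)&strategies~\cite{RS}\\
\hline\hline
1&$4/3$&$4/3$&$3/2$\\
2&1.63&1.63&2.55\\
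4&2.15&2.15&11.09\\
5&2.39&2.39&26.32\\
50&10.67&$>15.4$&$\approx10^{31}$\\
$\to\infty$&$\Theta(d/\log d)$&$e^{(r_*+o(1))d}$&$d^{\Theta(d)}$\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab:1} compares the three models of competition for priced resources. Its entry for $d=50$ comes from a small example that displays the mechanism behind Theorem~\ref{th:4}. Take two resources with prices $t^{50}$ and $t^2$, and the plans
\[
f^1=(0.6,\,2),\qquad f^0=(1.4,\,0),\qquad z=(0.9,\,0.5).
\]
One company owns half of the vehicles and plays $f^1$, while infinitesimal companies play $f^0$. Both loads are then one.

The small companies face the prices $(1,1)$, at which the three plans cost $2.6$, $1.4$ and $1.4$. The large company faces the marginal prices $(16,3)$, at which they cost $15.6$, $22.4$ and $15.9$. Nobody gains by moving, although $z$ would lower the load on both resources. In~\eqref{eq:J}, this example has $\E P=0$, $\E Q<0$ and $J=(0.9^{51}+0.5^3)/2$, so $\rho_{50}\ge1/J>15.4$. The large company avoids the steep resource because it internalizes the congestion there, and the small companies take up the room that it leaves.

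\section{Conclusion}\label{sec:7}
We determined the worst-case PoA of concave resource-splitting games whose players differ only in size. In lossy markets, we expressed it through the largest fleet share and the turnover ratio. Under demand-dependent prices from a class as in Definition~\ref{def:class}, we expressed it through a formula involving a single resource, and showed that single-commodity networks approach it. For polynomial prices, unequal sizes do not affect the worst case at low degrees and make it exponential at high degrees.

Two finer questions are not settled here. Theorem~\ref{th:1} takes the worst case over the sizes of the smaller fleets, and the value for a fully specified vector of shares remains open outside the range of Remark~\ref{rem:1}. Moreover, we have shown only that the first degree at which $\rho_d$ exceeds the nonatomic value lies between $6$ and $50$. Formula~\eqref{eq:zeta} reduces this last question to a low-dimensional computation.

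\end{document}
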